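\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title[Strong convergence without compactness]
{Strong Convergence without Compactness in the Split Equality Fixed-Point Problem for Pseudocontractions with a Finite Analytic Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mohammed and K{\i}l{\i}\c{c}man asked whether semi-compactness can be removed from their strong convergence results for the split equality fixed-point problem. We prove that their algorithm, unmodified, converges strongly for Lipschitz pseudocontractions that are given near one solution by a finite formula built from continuous polynomials and real analytic functions. More generally, one scalar inequality along the lines through a solution suffices. The bounded linear operators are arbitrary. The steps must be nonsummable and eventually small, with $\tau_k\le M\tau_n$ for $k\ge n/2$; the choice $\tau_n=1/(n+1)$ needs no operator norm. We also show that Baillon's mean ergodic theorem holds in norm for every nonexpansive self-mapping of a Hilbert space with such a formula near one fixed point. Three counterexamples show that the algorithm can fail to converge strongly if $M$ grows with $n$, however slowly, if ``analytic'' is replaced by ``$C^\infty$'', or if ``pseudocontractive'' is replaced by ``quasi-pseudocontractive''.
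\end{abstract}
\maketitle

\section{Introduction}

Throughout, $H,H_1,H_2,H_3$ are real Hilbert spaces, $D_j:H_j\to H_3$, $j=1,2$, are bounded linear operators, and $\Fix(T)$ is the set of fixed points of $T$. A mapping $T:H\to H$ is \emph{pseudocontractive} if $F=I-T$ is monotone, that is,
\[
\ip{Fx-Fy}{x-y}\ge0\qquad(x,y\in H).
\]
It is \emph{quasi-pseudocontractive} if $\Fix(T)\ne\emptyset$ and this inequality holds for $y\in\Fix(T)$. It is \emph{semi-compact} if every bounded sequence with $x_n-Tx_n\to0$ has a strongly convergent subsequence.

\begin{remark}
Nonexpansive mappings are pseudocontractive. Semi-compactness excludes typical ill-posed problems: in infinite dimension, $I-A$ is never semi-compact when $A$ is compact and linear.
\end{remark}

The split feasibility problem of Censor and Elfving \cite{CE} asks for a point of one convex set whose image under a linear operator lies in another. Its version with two linear operators and two fixed-point sets, studied by Moudafi and Al-Shemas \cite{MA}, is the split equality fixed-point problem (SEFPP): find a point of
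\begin{equation}\label{gamma}
\Gamma=\{(x,y)\in\Fix(T_1)\times\Fix(T_2):D_1x=D_2y\}.
\end{equation}
Chang, Wang and Qin \cite{CWQ} treated Lipschitz quasi-pseudocontractions by means of the Ishikawa-type mappings
\begin{equation}\label{U}
U_j=(1-\eta)I+\eta T_j\big((1-\zeta)I+\zeta T_j\big),\qquad j=1,2.
\end{equation}
Chang et al.\ \cite{CYWZ} avoided the norms of $D_1,D_2$ by using vanishing steps. Mohammed and K{\i}l{\i}\c{c}man \cite{MK} added a Mann step whose parameter does not vanish:
\begin{equation}\label{alg}
\left\{\begin{aligned}
v_n&=(1-\tau_n)x_n+\tau_nU_1x_n+\tau_nD_1^*(D_2y_n-D_1x_n),\\
x_{n+1}&=(1-\alpha_n)v_n+\alpha_nU_1v_n,\\
w_n&=(1-\tau_n)y_n+\tau_nU_2y_n+\tau_nD_2^*(D_1x_n-D_2y_n),\\
y_{n+1}&=(1-\alpha_n)w_n+\alpha_nU_2w_n.
\end{aligned}\right.
\end{equation}
Their strong convergence statements assume that $T_1$ and $T_2$ are semi-compact, and they close by asking for results without this assumption.

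One can force strong convergence by changing the algorithm, as in \cite{BC,BZ}. For unmodified iterations there are counterexamples due to Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hu}, and recent ones for Ces\`aro means \cite{BT1,BT2} and for the Douglas--Rachford method \cite{BLW}. The classical positive results that use neither compactness nor an error bound rest on an interior fixed point or on symmetry. They cover linear and odd mappings \cite{Ba,BBR}, gradients of even or nearly even convex functions \cite{Br,Ok}, and operators satisfying a two-point inequality that generalizes oddness, due to Br\'ezis and Browder \cite{BB}; see also Gripenberg \cite{Gr}.

We show that the required symmetry is automatic for a large class of mappings that need be neither odd nor gradients.
\begin{enumerate}
\item For a pseudocontraction, the two-point inequality is equivalent to a scalar inequality along the lines through a fixed point (Lemma \ref{four}). We call such a mapping \emph{balanced} at that point. Every pseudocontraction with a finite analytic formula near the fixed point is balanced (Theorem \ref{formula}).
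\item Algorithm \eqref{alg} converges strongly for Lipschitz pseudocontractions that are balanced at one solution. Here $\inf\alpha_n>0$, and the steps are nonsummable, eventually small, and satisfy $\tau_k\le M\tau_n$ for $k\ge n/2$ (Theorems \ref{with} and \ref{without}).
\item The Ces\`aro means of a nonexpansive $T:H\to H$ with a finite analytic formula near one fixed point converge strongly from every starting point (Theorem \ref{ergodic}). To our knowledge this is new even for rational mappings.
\item Under the other hypotheses of \cite{MK} alone, strong convergence fails, even for linear mappings coupled by one scalar equation. Theorem \ref{sharp} gives this counterexample and two others.
\end{enumerate}
As in \cite{Ba,BB}, we compare the orbit with its translates in time. Since \eqref{alg} has two time scales, a translate of an orbit is not an orbit, and the translations have to be selected. We do not use the convergence theorems of \cite{MK}.

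Section 2 contains the definitions and three lemmas. Section 3 proves the main results, Section 4 gives applications, and Section 5 gives examples and counterexamples.

\section{Preliminaries}

Let $T$ be pseudocontractive, $F=I-T$ and $p\in\Fix(T)$. Put
\[
\lambda(x)=\ip{Fx}{x-p}.
\]
The function $t\mapsto\ip{F(p+th)}{h}$ is nondecreasing and vanishes at $0$. Hence
\begin{equation}\label{ray}
0\le\lambda(p+th)\le t\lambda(p+h)\qquad(h\in H,\ 0\le t\le1).
\end{equation}

\begin{definition}
The pseudocontraction $T$ is \emph{balanced at $p$} if there is $\delta\in(0,1]$ such that
\begin{equation}\label{bal}
\lambda(p-\delta h)\le\lambda(p+h)\qquad\text{whenever }\|h\|\le1.
\end{equation}
\end{definition}

By \eqref{ray}, $\delta$ may be decreased, so a product of two balanced mappings is balanced. Condition \eqref{bal} holds if $T$ is affine, if $h\mapsto F(p+h)$ is odd, or if $p$ is interior to $\Fix(T)$.

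A \emph{polynomial} on $H$ is a finite sum of mappings $x\mapsto B(x,\dots,x)$ with $B$ bounded and multilinear. Constants are included.

\begin{definition}
A mapping $T:H\to H$ has a \emph{finite analytic formula at $p$} if, in a neighborhood of $p$,
\begin{equation}\label{form}
Tx=\sum_{i=1}^m\phi_i(q(x))\,P_i(x),
\end{equation}
where $q:H\to\mathbb R^l$ and $P_i:H\to H$ are polynomials and the real functions $\phi_i$ are analytic near $q(p)$.
\end{definition}

This covers rational mappings whose scalar denominator does not vanish at $p$. The polynomials $P_i$ may have infinite-dimensional range, and nothing is required away from $p$.

The first lemma is the standard estimate behind \eqref{U}; compare \cite{CWQ}.

\begin{lemma}\label{ish}
Let $T$ be $L$-Lipschitz and $0<\eta<\zeta<1/(1+\sqrt{1+L^2})$. Put $F=I-T$, $x'=x-\zeta Fx$ and $Rx=\eta(x-Tx')=\eta(\zeta Fx+Fx')$. For all $x,w\in H$,
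\begin{equation}\label{ishineq}
\ip{Rx}{x-w}\ge\eta\zeta\ip{Fx}{x-w}+\eta\ip{Fx'}{x'-w}
+\frac{\zeta}{2\eta}\|Rx\|^2+\sigma_0\|Fx\|^2,
\end{equation}
where $\sigma_0=\eta\zeta(1-2\zeta-L^2\zeta^2)/2>0$. Moreover, $\|Fx'\|\le2\|Fx\|$.
\end{lemma}

\begin{proof}
The left side of \eqref{ishineq} equals the first two terms on the right plus $\eta\zeta\ip{Fx'}{Fx}$. For $u=Rx/\eta$ we have $\|u-Fx\|=\|Tx-Tx'\|\le L\zeta\|Fx\|$. Therefore
\[
\ip{Fx'}{Fx}=\ip{u}{Fx}-\zeta\|Fx\|^2
\ge\tfrac12\|u\|^2+\tfrac12(1-2\zeta-L^2\zeta^2)\|Fx\|^2.
\]
The last assertion follows from $\zeta(1+L)<1$.
\end{proof}

The next lemma passes from lines to arbitrary pairs of points.

\begin{lemma}\label{four}
A pseudocontraction $T=I-F$ is balanced at $p\in\Fix(T)$ if and only if, for every $r\ge1$, there is $K\ge1$ such that
\begin{equation}\label{two}
|\ip{Fx}{y-p}+\ip{Fy}{x-p}|\le K\big(\lambda(x)+\lambda(y)\big)
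\end{equation}
whenever $\|x-p\|\le r$ and $\|y-p\|\le r$.
\end{lemma}

\begin{proof}
Take $p=0$ and write $[x,y]=\ip{Fx}{y}+\ip{Fy}{x}$. Monotonicity says that
\begin{equation}\label{mono}
[x,y]\le\lambda(x)+\lambda(y).
\end{equation}
Let $T$ be balanced. Replace $\delta$ by $\delta/r$ and put $\bar x=-\delta x$. By \eqref{ray} and \eqref{bal}, $\lambda(\bar x)\le\lambda(x)$ for $\|x\|\le r$. Since $\delta x+\bar x=\delta y+\bar y=0$,
\begin{equation}\label{ident}
\delta^2[x,y]+\delta[x,\bar y]+\delta[\bar x,y]+[\bar x,\bar y]=0.
\end{equation}
Applying \eqref{mono} to the last three terms gives $[x,y]\ge-3\delta^{-2}(\lambda(x)+\lambda(y))$. This proves \eqref{two}.

Conversely, take $r=1$, $\delta=1/(2K)$ and $y=-\delta x$ in \eqref{two}. Its left side is $\delta\lambda(x)+2K\lambda(y)$, so $\lambda(y)\le\lambda(x)$.
\end{proof}

The last lemma is a known type of Bernstein inequality for analytic families; see Fran\c{c}oise and Yomdin \cite{FY}. We include a proof.

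\begin{lemma}\label{bern}
Let $\Phi(c,t)$ be real analytic near $(0,0)\in\mathbb R^N\times\mathbb R$. There are $\rho\in(0,1]$ and $C\ge1$ such that
\[
|\Phi(c,-\rho)|\le C\max_{0\le t\le\rho}|\Phi(c,t)|\qquad\text{for all }|c|\le\rho.
\]
\end{lemma}

\begin{proof}
Write $\Phi=\sum_kf_k(c)t^k$. Rings of convergent power series are Noetherian, so there is $d$ such that every $f_k$ lies in the ideal generated by $f_0,\dots,f_d$. Let $\mathfrak I$ be the ideal that these generate in $\mathbb R\{c,t\}$. The germ $\sum_{k>d}f_kt^{k-d-1}$ belongs to $\mathfrak I+(t^j)$ for every $j$. By Krull's intersection theorem it belongs to $\mathfrak I$. Thus, near the origin,
\[
\Big|\Phi(c,t)-\sum_{k\le d}f_k(c)t^k\Big|\le C_1|t|^{d+1}\sum_{k\le d}|f_k(c)|.
\]
Put $S=\sum_{k\le d}|f_k(c)|\rho^k$. For $|t|\le\rho\le1$ the right side is at most $C_1\rho S$. By scaling and equivalence of norms,
$\max_{0\le t\le\rho}|\sum_{k\le d}f_k(c)t^k|\ge\kappa S$,
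where $\kappa>0$ depends only on $d$. Take $\rho$ small, with $C_1\rho\le\kappa/2$. Then $\max_{0\le t\le\rho}|\Phi(c,t)|\ge\kappa S/2$, while $|\Phi(c,-\rho)|\le(1+\kappa/2)S$.
\end{proof}

\section{Main Results}

We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $T_j:H_j\to H_j$, $j=1,2$, are $L$-Lipschitz pseudocontractions.
\item[(A2)] $D_j:H_j\to H_3$, $j=1,2$, are bounded and linear.
\item[(A3)] There is $(p_1,p_2)\in\Gamma$ such that $T_j$ is balanced at $p_j$, $j=1,2$.
\item[(A4)] $U_1,U_2$ are given by \eqref{U}, with $0<\eta<\zeta<1/(1+\sqrt{1+L^2})$.
\item[(A5)] $0<\alpha_*\le\alpha_n\le1$, $0<\tau_n\le1$, $\sum_n\tau_n=\infty$, and for some constant $M$,
\begin{equation}\label{steps}
\tau_k\le M\tau_n\qquad\text{whenever }k\ge n/2.
\end{equation}
\end{enumerate}
The steps $\tau_n=c(n+1)^{-\nu}$ satisfy (A5) for $0<c\le1$ and $0\le\nu\le1$.

\subsection{SEFPP With Prior Knowledge of Operator Norms}

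\begin{theorem}\label{with}
Assume (A1)--(A5) and $\tau_n\le2/(2+\|D_1\|^2+\|D_2\|^2)$ for all large $n$. Then, from every starting point, the sequence $(x_n,y_n)$ defined by \eqref{alg} converges strongly to a point of $\Gamma$.
\end{theorem}

We first prove a statement about a single space.

\begin{prop}\label{core}
Let $G$ be a bounded linear operator from $H$ to a Hilbert space, and let $Gp=0$. Let $R:H\to H$ be continuous and put $\ell(z)=\ip{Rz}{z-p}$. Suppose that $\|Rz\|^2\le2\beta\ell(z)$ for all $z$, where $0<\beta<1$. Suppose also that on each bounded set there is $K$ with
\begin{equation}\label{twoR}
|\ip{Rx}{y-p}+\ip{Ry}{x-p}|\le K\big(\ell(x)+\ell(y)\big).
\end{equation}
Assume (A5) and $\limsup_n\tau_n<2/(2\beta+\|G\|^2)$. Then the sequences
\begin{equation}\label{z}
\tilde z_n=z_n-\tau_n(Rz_n+G^*Gz_n),\qquad z_{n+1}=\tilde z_n-\alpha_nR\tilde z_n
\end{equation}
converge strongly to a common limit $z^*$, and $Rz^*=0$, $Gz^*=0$.
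\end{prop}

\begin{proof}
Translate so that $p=0$. The constants $C$ may depend on the orbit, but not on indices or times.

\emph{Step 1: summability.} Put $g_n=\|Gz_n\|$ and
\[
e_n=\tau_n\big(\ell(z_n)+g_n^2\big)+\alpha_n\ell(\tilde z_n).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\|Rz+G^*Gz\|^2\le(2\beta+\|G\|^2)\Big(\frac{\|Rz\|^2}{2\beta}+\|Gz\|^2\Big).
\end{equation}
Consequently,
\begin{equation}\label{fejer}
\begin{aligned}
\|\tilde z_n\|^2&\le\|z_n\|^2-\tau_n\big(2-\tau_n(2\beta+\|G\|^2)\big)\big(\ell(z_n)+g_n^2\big),\\
\|z_{n+1}\|^2&\le\|\tilde z_n\|^2-2(1-\beta)\alpha_n\ell(\tilde z_n).
\end{aligned}
\end{equation}
Thus $r=\lim_n\|z_n\|$ exists, and
\begin{equation}\label{sum}
\sum_ne_n<\infty,\qquad\|\tilde z_n-z_n\|^2+\|z_{n+1}-z_n\|^2\le Ce_n.
\end{equation}

\emph{Step 2: interpolation.} Put $h_n=\tau_n+\alpha_n\in[\alpha_*,2]$, $t_n=\sum_{k<n}h_k$ and $I_n=[t_n,t_{n+1})$. Let $z(t)$ be the piecewise affine curve with $z(t_n)=z_n$. Let $\tau(t),g(t),e(t)$ equal $\tau_n,g_n,e_n$ on $I_n$. Then $\tau g^2\le e$, and $E(b)=\int_b^\infty e(t)\,dt$ is finite and tends to $0$. Also
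\begin{equation}\label{ar}
\|z(t)\|\to r,\qquad z(t+s)-z(t)\to0\quad(t\to\infty)
\end{equation}
for each fixed $s$. If $t\in I_k$, $t'\in I_n$ and $t'\le4t$, then $\alpha_*n\le8(k+1)$. Applying \eqref{steps} a bounded number of times, and enlarging the constant to cover $k=0$, we get
\begin{equation}\label{reg}
\tau(t)\le C\tau(t')\qquad\text{whenever }t'\le4t.
\end{equation}

\emph{Step 3: comparison with a translate.} On $I_n$ we have
\[
\dot z=-u_n-\frac{\tau_n}{h_n}G^*Gz_n,\qquad
u_n=\frac{\tau_n}{h_n}Rz_n+\frac{\alpha_n}{h_n}R\tilde z_n.
\]
Let $s>0$, $t\in I_n$ and $t+s\in I_k$. For $x\in\{z_n,\tilde z_n\}$ and $y\in\{z_k,\tilde z_k\}$, we obtain from \eqref{twoR}, \eqref{sum} and $\|Rz\|^2\le2\ell(z)$ that
\[
|\ip{Rx}{z(t+s)}+\ip{Ry}{z(t)}|\le C\big(\ell(x)+\ell(y)+e_n+e_k\big).
\]
Average over $x$ and $y$ with the weights that define $u_n$ and $u_k$. This gives
\[
|\ip{u_n}{z(t+s)}+\ip{u_k}{z(t)}|\le C(e_n+e_k).
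\]
By \eqref{sum}, $\tau_n|\ip{Gz_n}{Gz(t+s)}|\le\tau_ng_ng_k+C(e_n+e_k)$, and the same holds with the two times exchanged. Since $\tau_k\le M\tau_n$, for almost every $t$,
\[
\Big|\frac{d}{dt}\ip{z(t)}{z(t+s)}\Big|\le C\big(e(t)+e(t+s)+\tau(t)g(t)g(t+s)\big).
\]
Define
\[
J(s)=\int_0^s\tau(t)g(t+s)^2\,dt.
\]
By \eqref{reg}, $\int_s^\infty\tau(t)g(t+s)^2\,dt\le CE(0)$. Integrate the derivative over $[b,\infty)$ and use \eqref{ar} and the Cauchy--Schwarz inequality. For all $b,s>0$ we get
\begin{equation}\label{corr}
|\ip{z(b)}{z(b+s)}-r^2|\le CE(b)+C\sqrt{E(b)\big(J(s)+E(0)\big)}.
\end{equation}

\emph{Step 4: choice of the translations.} We claim that $J(s_j)\le1$ for some sequence $s_j\to\infty$. Suppose not, and put $\Theta(S)=\int_0^S\tau(t)\,dt$. For all large $S$, Fubini's theorem and \eqref{reg} give
\[
S\le\int_S^{2S}J(s)\,ds\le\Theta(2S)\int_S^{4S}g(t)^2\,dt
\le\frac{C\,\Theta(2S)}{\tau(S)}\int_S^{4S}e(t)\,dt.
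\]
Since $\Theta(2S)-\Theta(S)\le CS\tau(S)$, it follows that
\[
1-\frac{\Theta(S)}{\Theta(2S)}\le C\int_S^{4S}e(t)\,dt.
\]
The right side is summable over $S=2^j$. Hence $\prod_j\Theta(2^j)/\Theta(2^{j+1})>0$, so $\Theta$ is bounded. This contradicts $\sum_n\tau_n=\infty$.

\emph{Step 5: convergence.} By \eqref{corr} and \eqref{ar}, the quantity
$\varepsilon(b)=\sup_j\|z(b)-z(b+s_j)\|$ tends to $0$ as $b\to\infty$. For any $b,b'$ and $j$,
\[
\|z(b)-z(b')\|\le\varepsilon(b)+\varepsilon(b')+\|z(b+s_j)-z(b'+s_j)\|.
\]
The last term tends to $0$ as $j\to\infty$, by \eqref{ar}. Thus $z_n$ converges strongly to some $z^*$, and so does $\tilde z_n$. Finally, \eqref{sum} gives $R\tilde z_n\to0$ and $\liminf_ng_n=0$. Hence $Rz^*=0$ and $Gz^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{with}]
On $H=H_1\times H_2$ put $T=T_1\times T_2$, $R=I-U_1\times U_2$ and $G(x,y)=D_1x-D_2y$. Then \eqref{alg} is \eqref{z}, and $\|G\|^2\le\|D_1\|^2+\|D_2\|^2$. The mapping $T$ is an $L$-Lipschitz pseudocontraction, balanced at $p=(p_1,p_2)$. Translate so that $p=0$. By Lemma \ref{ish},
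\begin{equation}\label{ell}
\ell(z)\ge\eta\zeta\lambda(z)+\eta\lambda(z')+\frac{\zeta}{2\eta}\|Rz\|^2+\sigma_0\|Fz\|^2.
\end{equation}
So $\|Rz\|^2\le2\beta\ell(z)$ with $\beta=\eta/\zeta<1$, and $Rz=0$ implies $Tz=z$. With the bracket from the proof of Lemma \ref{four}, for $x,y\in H$,
\[
\ip{Rx}{y}+\ip{Ry}{x}=\eta\zeta[x,y]+\eta[x',y']+\eta\zeta\big(\ip{Fx'}{Fy}+\ip{Fy'}{Fx}\big).
\]
Lemma \ref{four}, the bound $\|Fx'\|\le2\|Fx\|$ and \eqref{ell} now give \eqref{twoR} on bounded sets. Proposition \ref{core} completes the proof.
\end{proof}

\subsection{SEFPP Without Prior Knowledge of Operator Norms}

\begin{theorem}\label{without}
Assume (A1)--(A5) and $\tau_n\to0$. Then, from every starting point, the sequence defined by \eqref{alg} converges strongly to a point of $\Gamma$. In particular, the steps $\tau_n=(n+1)^{-\nu}$, $0<\nu\le1$, work for all $D_1,D_2$.
\end{theorem}

\begin{proof}
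The bound on $\tau_n$ in Theorem \ref{with} holds for all large $n$.
\end{proof}

\subsection{Mappings With a Finite Analytic Formula}

\begin{theorem}\label{formula}
A pseudocontraction with a finite analytic formula at a fixed point $p$ is balanced at $p$.
\end{theorem}

\begin{proof}
The mapping $F=I-T$ also has the form \eqref{form}. With $\phi_i,q,P_i$ denoting its data, for small $h$ and $|t|\le1$ we have
\[
\lambda(p+th)=\sum_i\phi_i\big(q(p+th)\big)\ip{P_i(p+th)}{th}.
\]
The functions $q(p+th)-q(p)$ and $\ip{P_i(p+th)}{th}$ are polynomials in $t$ of bounded degree. Collect their coefficients in a vector $c(h)\in\mathbb R^N$. Then $c(h)\to0$ as $\|h\|\to0$, and
\[
\lambda(p+th)=\Phi(c(h),t)
\]
for an analytic function $\Phi$ that does not depend on $h$. By Lemma \ref{bern} and \eqref{ray}, there are $r,\rho\in(0,1]$ and $C\ge1$ such that $\lambda(p-\rho h)\le C\lambda(p+h)$ for $\|h\|\le r$. For $\|h\|\le1$, two more applications of \eqref{ray} give
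\[
\lambda(p-\rho rh/C)\le C^{-1}\lambda(p-\rho rh)\le\lambda(p+rh)\le\lambda(p+h).\qedhere
\]
\end{proof}

\begin{cor}\label{maincor}
Theorems \ref{with} and \ref{without} remain true if (A3) is replaced by the assumption that, for one $(p_1,p_2)\in\Gamma$, each $T_j$ has a finite analytic formula at $p_j$.
\end{cor}

\begin{cor}
Let $T:H\to H$ be nonexpansive with a finite analytic formula at one fixed point, and let $0<a\le\gamma_n\le b<1$. Then every sequence $x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n$ converges strongly to a fixed point of $T$.
\end{cor}

\begin{proof}
Nonexpansiveness gives $\|Fx\|^2\le2\lambda(x)$. By Theorem \ref{formula} and Lemma \ref{four}, Proposition \ref{core} applies with $R=bF$, $\beta=b$, $G=0$, $\tau_n=\gamma_{2n}/b$ and $\alpha_n=\gamma_{2n+1}/b$.
\end{proof}

\section{Applications}

\subsection{Application to the Nonlinear Mean Ergodic Theorem}

We use the following theorem of Br\'ezis and Browder \cite{BB}. Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset of $H$ containing $0$, with $T0=0$. Suppose that for some $c\ge0$ and all $x,y$ in this set,
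\begin{equation}\label{BB}
\|Tx+Ty\|^2\le\|x+y\|^2+c\big(\|x\|^2-\|Tx\|^2+\|y\|^2-\|Ty\|^2\big).
\end{equation}
Then the Ces\`aro means of every orbit converge strongly to a fixed point.

\begin{theorem}\label{ergodic}
Let $T:H\to H$ be nonexpansive with a finite analytic formula at one fixed point. Then, for every $x\in H$, the means $\frac1n\sum_{j<n}T^jx$ converge strongly to a fixed point of $T$.
\end{theorem}

\begin{proof}
Take the given fixed point to be $0$. We verify \eqref{BB} on an arbitrary closed ball centered at $0$. Put $k(x,y)=\ip{x}{y}-\ip{Tx}{Ty}$ and $k(x)=k(x,x)\ge0$. Nonexpansiveness says that $2k(x,y)\le k(x)+k(y)$. For $0\le t\le1$,
\begin{align*}
\|T(tx)-tTx\|^2&=(1-t)\|T(tx)\|^2+t\|T(tx)-Tx\|^2-t(1-t)\|Tx\|^2\\
&\le(1-t)\big(tk(x)-k(tx)\big).
\end{align*}
Hence $k(tx)\le tk(x)$, and the function
\[
\Psi_x(t)=k(tx)+\|T(tx)-tTx\|^2=t^2\big(\|x\|^2+\|Tx\|^2\big)-2t\ip{T(tx)}{Tx}
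\]
satisfies $0\le\Psi_x(t)\le tk(x)$ on $[0,1]$.

For small $\sigma>0$, formula \eqref{form} gives $\Psi_x(\sigma t)=\Phi(c,t)$ for a fixed analytic $\Phi$. Here $c$ consists of the number $\sigma^2(\|x\|^2+\|Tx\|^2)$ and the coefficients in $t$ of $q(\sigma tx)-q(0)$ and $\ip{P_i(\sigma tx)}{\sigma tTx}$. It tends to $0$ with $\sigma$, uniformly on the ball. By Lemma \ref{bern} there are $\delta\in(0,1]$ and $C$ such that, with $\bar x=-\delta x$,
\[
k(\bar x)+\|\delta Tx+T\bar x\|^2=\Psi_x(-\delta)\le Ck(x)
\]
on the ball. In place of \eqref{ident} we now have
\[
\delta^2k(x,y)+\delta k(x,\bar y)+\delta k(\bar x,y)+k(\bar x,\bar y)
=-\ip{\delta Tx+T\bar x}{\delta Ty+T\bar y}.
\]
Bounding the last three terms on the left from above, we get $k(x,y)\ge-C'(k(x)+k(y))$. Since $\|x+y\|^2-\|Tx+Ty\|^2=k(x)+k(y)+2k(x,y)$, this proves \eqref{BB}.
\end{proof}

\subsection{Application to the Split Variational Inequality Problem}

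Let $K_j\subseteq H_j$ be nonempty, closed and convex, and let $B_j:H_j\to H_j$ be continuous and monotone. We seek $p_j\in K_j$ with
\begin{equation}\label{svi}
\ip{B_jp_j}{x-p_j}\ge0\quad(x\in K_j,\ j=1,2),\qquad D_1p_1=D_2p_2.
\end{equation}
This is \eqref{gamma} for the nonexpansive resolvents $T_j=(I+B_j+N_{K_j})^{-1}$, where $N_{K_j}$ is the normal cone.

\begin{theorem}\label{vi}
Let $(p_1,p_2)$ solve \eqref{svi}, and let each $B_j$ have a finite analytic formula at $p_j$. Suppose that for some $\delta>0$, the conditions $p_j+h\in K_j$ and $\|h\|\le1$ imply $p_j-\delta h\in K_j$. Assume (A4) with $L=1$, (A5) and $\tau_n\to0$. Then \eqref{alg} converges strongly to a solution of \eqref{svi}.
\end{theorem}

The condition on $K_j$ holds if $K_j$ is affine or $p_j$ is interior to it. The $B_j$ need not be Lipschitz.

\begin{proof}
We verify (A3). Omit $j$, take $p=0$, and put $B_0x=Bx-B(0)$ and $\mathcal A=B+N_K$. By Theorem \ref{formula}, $I-B_0$ is balanced at $0$. Given $r\ge1$, we can therefore decrease $\delta$ so that $\bar x=-\delta x$ satisfies
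\[
\bar x\in K,\qquad\ip{B_0\bar x}{\bar x}\le\ip{B_0x}{x}\qquad(x\in K,\ \|x\|\le r).
\]
Testing \eqref{svi} at $x$ and $\bar x$ shows that $B(0)\perp K$. Hence $B_0\bar x\in\mathcal A\bar x$, and $\ip{B_0x}{x}\le\ip{u}{x}$ for every $u\in\mathcal Ax$.

Let $u\in\mathcal Ax$ and $v\in\mathcal Ay$, with $\|x\|,\|y\|\le r$. Apply \eqref{mono} and \eqref{ident} to the points $(x,u)$, $(y,v)$, $(\bar x,B_0\bar x)$, $(\bar y,B_0\bar y)$ of the monotone graph of $\mathcal A$. This gives
\[
|\ip{u}{y}+\ip{v}{x}|\le3\delta^{-2}\big(\ip{u}{x}+\ip{v}{y}\big).
\]
Every point of norm at most $r$ has the form $x+u$ with $u\in\mathcal Ax$ and $\|x\|\le r$. For $F=I-T$ we have $F(x+u)=u$ and $\lambda(x+u)=\ip{u}{x}+\|u\|^2$. Adding $2|\ip{u}{v}|\le\|u\|^2+\|v\|^2$ to the last display gives \eqref{two}. So $T$ is balanced by Lemma \ref{four}, and Theorem \ref{without} applies.
\end{proof}

Taking $B_j$ to be the gradient of a continuously differentiable convex function gives the corresponding result for split convex minimization.

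\section{Examples}

\begin{example}
Let $A$ be a compact skew-adjoint operator on an infinite-dimensional space, and let $u$ be a unit vector. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz, with $\phi(0)=0$. Then
\begin{equation}\label{ex}
Tx=x-Ax-\phi(\ip{u}{x})u
\end{equation}
is a Lipschitz pseudocontraction. It is not semi-compact, because $I-T$ tends to $0$ along every orthonormal sequence. It is not a gradient if $A\ne0$, and it is not odd unless $\phi$ is. If $\phi$ is analytic at $0$, for instance $\phi(t)=\tanh(t+1)-\tanh1$, then $T$ is balanced at $0$.
\end{example}

\begin{example}
On $L^2(0,1)$ let $Fx=Ax+f\circ x-b$, with $A$ bounded, linear and monotone. Let $f:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz, with $|f(t-h)-f(t)|\le C|f(t+h)-f(t)|$ for all $t,h$, where $C\ge1$. At every zero $p$ of $F$ we have $\lambda(p-h)\le C\lambda(p+h)$. So $I-F$ is balanced at $p$, with $\delta=1/C$, although $f$ need not be smooth.
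\end{example}

The next theorem shows that three natural weakenings of Corollary \ref{maincor} are false. As in \cite{GL,Hu}, the orbit is carried slowly along an orthonormal sequence. The mapping in (c) is adapted from the dyadic model of fluid mechanics \cite{KP}.

\begin{theorem}\label{sharp}
Fix $0<\eta<\zeta\le1/4$ and $0<\alpha_*\le\alpha_n\le1$. Let $H_2=H_3=\mathbb R$, $T_2=0$ and $D_2=0$. In each case below there is a $2$-Lipschitz mapping $T_1$ on a separable $H_1$, with $T_10=0$ and $I-T_1$ demiclosed at zero, such that some orbit of \eqref{alg} does not converge strongly.
\begin{enumerate}
\item[(a)] Given any $M_n\ge5$ with $M_n\to\infty$, one can take $T_1$ linear and pseudocontractive, a bounded linear functional $D_1$, and steps $\tau_n\in(0,1)$ such that $\sum\tau_n=\infty$, $\sum\tau_n^2<\infty$ and $\tau_k\le M_n\tau_n$ for $k\ge n/2$.
\item[(b)] Given any steps $\tau_n\in(0,1]$, one can take $D_1=0$ and a pseudocontraction $T_1$ of the form \eqref{ex} with $\phi\in C^\infty(\mathbb R)$.
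\item[(c)] Given any steps $\tau_n\in(0,1]$, one can take $D_1=0$ and a quasi-pseudocontraction $T_1x=x-P(x)/(1+\|x\|^2)$, where $P$ is a polynomial of degree two.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y_0=0$, so that only $x_n$ and $v_n$ move. In all cases $F=I-T_1$ will be $1$-Lipschitz with $\ip{Fx}{x}\ge0$, so Lemma \ref{ish} applies with $L=2$. Put $R=I-U_1$, $\theta=\eta(1+\zeta)$ and $h_n=\tau_n+\alpha_n$. Steps 1--3 prove (a) and (b).

\emph{Step 1: the mappings and a reference path.} Let $\{a_m,b_m:m\ge1\}$ be an orthonormal basis. Define $J_m$ by $J_mb_m=a_m$, $J_ma_m=-b_m$, and $J_m=0$ on the other basis vectors. Put $s_m=10^{-m-3}$ and $c_m=(1-s_m^2)^{1/2}$ for $m\ge0$. For $m\ge1$ put
\[
u_m=\sum_{j\ge m}s_m\cdots s_{j-1}c_ja_j=c_ma_m+s_mu_{m+1},\qquad
d_m=-s_ma_m+c_mu_{m+1}.
\]
These are orthogonal unit vectors, and $\|d_m-a_{m+1}\|\le2s_m$.

Let $A=\sum_{m\ge1}\omega_mJ_m$, where $\omega_0=1/2$ and the numbers $0<\omega_{m+1}\le\omega_m^2$ will be chosen below. In case (a) take $F=A$, $D_1=\ip{u_1}{\cdot}$ and $\tau_n\le1/2$. In case (b) take $F=A+\phi(\ip{u_1}{\cdot})u_1$, where $\phi$ is smooth, $0\le\phi'\le1/2$, $\phi=0$ on $[0,\infty)$ and $\phi<0$ on $(-\infty,0)$. In both cases $F$ is continuous and monotone, hence demiclosed.

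The $m$th stage of the reference path consists of two arcs:
\begin{align*}
\hat x(t)&=(\cos t)a_m+(\sin t)b_m,&&0\le t\le\pi/2,\\
\hat x(t)&=(\cos s_mt)b_m+(\sin s_mt)d_m,&&0\le t\le\pi/(2s_m).
\end{align*}
Direct computation gives
\begin{equation}\label{path}
\frac{d\hat x}{dt}=-J_m\hat x+\mu u_m.
\end{equation}
On the first arc, $\mu=0$ and $\ip{u_1}{\hat x}\ge0$. On the second, $\mu=c_m\cos s_mt\in[0,1]$ and $\ip{u_1}{\hat x}=\ip{u_m}{\hat x}=0$. On both, $F\hat x=\omega_mJ_m\hat x+O(\omega_m^2)$.

Start from $x_0=\hat x_0=a_1$. In iteration $n$, obtain $\hat x_{n+1}$ from $\hat x_n$ by increasing the parameter of the current arc by $\theta\omega_mh_n$. As soon as less than $2\theta\omega_m$ of the parameter interval remains, move the reference point to the start of the next arc.

Below, $C$ depends only on $\eta,\zeta,\alpha_*$. The constants $C_m$ may also depend on $m$ and $\omega_1,\dots,\omega_{m-1}$, but not on $\omega_m,\omega_{m+1},\dots$ or on the steps. Stage $m$ ends before iteration $C_m/\omega_m$.

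\emph{Step 2: the orbit follows the path.} The estimates \eqref{fejer}, \eqref{sum} and \eqref{ell} did not use \eqref{bal} or \eqref{steps}. They give $\|x_n\|\le1$, $\sum e_n\le C$ and
\[
\|v_n-x_n\|+\|x_{n+1}-x_n\|+\|Fx_n\|\le C\sqrt{e_n}.
\]
By \eqref{ishineq} and monotonicity, for all $x,w$,
\[
\ip{Rx}{x-w}\ge\theta\ip{Fw}{x-w}-C\|Fw\|^2+\frac{\zeta}{2\eta}\|Rx\|^2.
\]
Use this with $w=\hat x_n$ in both half-steps, absorbing the squares by \eqref{cs}. Write $\Delta_n=\|x_n-\hat x_n\|^2$. Within stage $m$ we get
\begin{align*}
\|x_{n+1}-\hat x_n\|^2\le{}&\Delta_n-2\theta\omega_mh_n\ip{J_m\hat x_n}{x_n-\hat x_n}\\
&+2\tau_n|D_1\hat x_n|+C(\omega_m^2+\omega_m\sqrt{e_n}).
\end{align*}
When the reference point advances, \eqref{path} cancels the term containing $J_m$:
\begin{equation}\label{track}
\Delta_{n+1}\le\Delta_n-2\theta\omega_mh_n\mu_n\ip{u_m}{x_n}
+2\tau_n|D_1\hat x_n|+C(\omega_m^2+\omega_m\sqrt{e_n}).
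\end{equation}
Since $\ip{Fx}{b_j}=-\omega_j\ip{x}{a_j}$, we have $|\ip{x_n}{a_j}|\le C_m\sqrt{e_n}$ for $j<m$. Therefore
\[
|s_1\cdots s_{m-1}\ip{u_m}{x_n}-\ip{u_1}{x_n}|\le C_m\sqrt{e_n}.
\]
By the Cauchy--Schwarz inequality, the sum of $\omega_m\sqrt{e_n}$ over the stage is at most $C_m\sqrt{\omega_m}$. The two changes of arc add at most $4s_m+C\omega_m$ to the squared distance. So the total increase of the squared distance in stage $m$ is at most
\begin{equation}\label{stage}
4s_m+C_m\sqrt{\omega_m}+C_m\omega_m{\sum}''\ip{u_1}{x_n}_-+2\|D_1\|{\sum}'\tau_n.
\end{equation}
Here $\sum'$ and $\sum''$ run over the first and second arc, and $t_-=\max(-t,0)$.

\emph{Step 3: choice of parameters.} In case (b), the $a_m$-coordinate of $Fx_n$ shows that $|\phi(\ip{u_1}{x_n})|\le C_m(\sqrt{e_n}+\omega_m)$. For $|t|\le1$ and $\epsilon>0$ we have $t_-\le\epsilon+|\phi(t)|/|\phi(-\epsilon)|$. So the third term of \eqref{stage} is at most $C_m(\epsilon+\sqrt{\omega_m}/|\phi(-\epsilon)|)$. Choose $\epsilon$ and then $\omega_m$ so that the two middle terms total at most $s_m$. The last term is zero.

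In case (a), put
\[
\tau_n^0=\sum_{m\ge0}\frac{s_m\omega_m}{(1+\omega_mn)^2}.
\]
Then $\sum_n\tau_n^0\le2\sum_{m\ge0}s_m$, and $\tau_k^0\le4\tau_n^0$ for $k\ge n/2$. Let $\tau_n=\tau_n^0$ on first arcs, and $\tau_n=\tau_n^0+\kappa_m\omega_m$ on the second arc of stage $m$. Since $\sum_n\tau_n\ip{u_1}{x_n}^2\le C$, the third term of \eqref{stage} is at most $C_m/\sqrt{\kappa_m}$. Choose $\kappa_m\ge1$ and then $\omega_m$ so that the two middle terms total at most $s_m$. The second arc takes between $1/\omega_m$ and $C_m/\omega_m$ iterations. Thus $\sum\tau_n=\infty$, and small enough $\omega_m$ also give $\tau_n\le1/2$ and $\sum\tau_n^2<\infty$.

Suppose that $k\ge n/2$ and that iteration $k$ lies on the second arc of stage $m$. Then $\omega_mn\le2C_m$, so
\[
\kappa_m\omega_m\le Q_m\tau_n^0,\qquad Q_m=\kappa_m(1+2C_m)^2/s_m.
\]
The number $Q_m$ does not depend on $\omega_m$, and only finitely many $n$ have $M_n<Q_m+4$. Take $\omega_m$ so small that $\kappa_m\omega_m\le s_0\omega_0/(1+\omega_0n)^2$ for these $n$; the right side is at most $\tau_n^0$. Then $\tau_k\le M_n\tau_n$ whenever $k\ge n/2$. The requirements on $(\kappa_m,\omega_m)$ involve only earlier choices, so all these parameters can be fixed before the steps are defined.

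In both cases, at the start of every stage,
\[
\Delta_n\le5\sum_{m\ge1}s_m+4\sum_{m\ge0}s_m<10^{-2}.
\]
So the orbit passes within $1/10$ of every $a_m$, and it is not Cauchy. This proves (a) and (b).

\emph{Step 4: the mapping in (c).} Let $\xi_k$ be the coordinates of $x$ in an orthonormal basis $(a_k)_{k\ge1}$. Put
\[
F=\sum_{k\ge1}\omega_kF_k,\qquad
F_kx=\frac{\xi_k(\xi_{k+1}+\epsilon_k)a_k-\xi_k^2a_{k+1}}{1+\|x\|^2},
\]
with new parameters $0<\omega_k\le1/2$ and $0<\epsilon_k\le1$. The $F_k$ are uniformly Lipschitz. We keep $\sum\omega_k$ so small that $F$ and its partial sums are $1$-Lipschitz. We have
\[
\ip{Fx}{x}=\frac{\sum_k\omega_k\epsilon_k\xi_k^2}{1+\|x\|^2}.
\]
Thus $\Fix(T_1)=\{0\}$ and $T_1$ is quasi-pseudocontractive. A bounded sequence along which $F$ tends to $0$ tends weakly to $0$, so $F$ is demiclosed at zero. Each half-step has the form $x^+=x-\gamma Rx$ with $0<\gamma\le1$, and the numbers $\gamma$ have infinite sum. By \eqref{ishineq} with $w=0$, the norm does not increase, for $F$ or for any partial sum.

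We choose the parameters inductively so that the orbit of $a_1$ for $F^{(k)}=\sum_{j<k}\omega_jF_j$ converges to $\rho_ka_k$ with $\rho_k>1/2$. For $k=1$ this holds with $\rho_1=1$. Assume it for $k$.

The orbit for $F^{(k+1)}$ lies in the unit ball of the span of $a_1,\dots,a_{k+1}$. Write $x=(\psi,\chi)$ with $\psi=(\xi_1,\dots,\xi_{k-1})$ and $\chi=(\xi_k,\xi_{k+1})$. For $k=1$, read $\psi=0$ and $\epsilon_0=1$. The $\psi$-part of $F^{(k+1)}x$ is a diagonal matrix times $\psi$, plus $O(\|\psi\|^2)$. If $\xi_k\ge-\epsilon_{k-1}/2$, the entries of this matrix are at most $1$ and have a positive lower bound determined by earlier choices. Apply this at $x$ and at $x'$. We find $\sigma>0$, also determined by earlier choices, such that
\begin{equation}\label{fast}
\|\psi^+\|\le(1-\sigma\gamma)\|\psi\|\qquad
\text{if }\|\psi\|\le\sigma,\ \xi_k\ge-\sigma,\ \omega_k\le\sigma.
\end{equation}
While \eqref{fast} applies, $\sum\gamma\|\psi\|$ is at most $1/\sigma$ times the initial value of $\|\psi\|$. With $V(\chi)=F_k(0,\chi)$, the other two coordinates satisfy
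\begin{equation}\label{slow}
\chi^+=\chi-\gamma\theta\omega_kV(\chi)+O\big(\gamma\|\psi\|+\gamma\omega_k^2|\xi_k|\big),
\end{equation}
with an absolute implied constant.

The solution of $\dot\chi=-V(\chi)$, $\chi(0)=(\rho_k,0)$, has positive first coordinate. For $\epsilon_k=0$ it moves along a circle and tends to $(0,\rho_k)$. Given a small $\delta>0$, we can therefore fix $\epsilon_k>0$ and a finite time at which the solution is within $\delta$ of $(0,\rho_k)$.

Choose a late iterate of the orbit for $F^{(k)}$, and then take $\omega_k$ small. The corresponding iterate for $F^{(k+1)}$ is then as close to $\rho_ka_k$ as we wish. From there on, \eqref{slow} is an Euler scheme with arbitrarily small steps, and its total perturbation on the finite time interval is arbitrarily small. By the discrete Gronwall inequality, the conditions in \eqref{fast} persist and $\chi$ comes within $2\delta$ of $(0,\rho_k)$. We can also ensure that $\sum\gamma\|\psi\|\le\delta$ for as long as \eqref{fast} applies.

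Afterwards, while $\xi_{k+1}\ge1/4$ and $\xi_k\ge-\sigma$, equation \eqref{slow} gives
\[
|\xi_k^+|\le(1-\gamma\theta\omega_k/10)|\xi_k|+C\gamma\|\psi\|,\qquad
|\xi_{k+1}^+-\xi_{k+1}|\le C\gamma(\omega_k|\xi_k|+\|\psi\|).
\]
Hence $|\xi_k|\le C\delta$ and $\sum\gamma\omega_k|\xi_k|\le C\delta$, and the total variation of $\xi_{k+1}$ is at most $C\delta$. For small $\delta$ both conditions therefore hold forever. Then $\psi\to0$, $\xi_k\to0$, and $\xi_{k+1}$ tends to some $\rho_{k+1}>1/2$. This completes the induction.

Finally, before choosing $\omega_k$, fix $n_k>n_{k-1}$ such that the $n_k$th iterate for $F^{(k)}$ is within $1/10$ of $\rho_ka_k$. Require $\sum_{j\ge k}\omega_j$ to be so small that the $n_k$th iterate for $F$ is within $1/5$ of $\rho_ka_k$. The points $\rho_ka_k$ are more than $1/\sqrt2$ apart, so the orbit is not Cauchy.
\end{proof}

\section{Conclusion}

Semi-compactness cannot simply be deleted from the strong convergence statements of \cite{MK}, even for linear mappings. For Lipschitz pseudocontractions and eventually small steps satisfying (A5), it can be replaced by one scalar inequality at one solution. That inequality holds whenever the mappings have a finite analytic formula there. No error bound, closed-range assumption or change of the algorithm is needed.

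Our conditions are sufficient, and we do not claim that they are necessary for an individual problem. They generally exclude projections onto sets with an inequality constraint active at the solution. The steps in Theorem \ref{sharp}(a) are not monotone, and we do not know whether \eqref{steps} can be replaced by the assumption that $\tau_n$ is nonincreasing.

\begin{thebibliography}{99}

\bibitem{Ba} J.-B. Baillon, Quelques propri\'et\'es de convergence asymptotique pour les contractions impaires, C. R. Acad. Sci. Paris S\'er. A 283 (1976), 587--590.

\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1--9.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248--264.

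\bibitem{BT1} H. H. Bauschke and T. T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

\bibitem{BT2} H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829.

\bibitem{BZ} O. A. Boikanyo and H. Zegeye, The split equality fixed point problem for quasi-pseudo-contractive mappings without prior knowledge of norms, Numer. Funct. Anal. Optim. 41 (2020), 759--777.

\bibitem{BB} H. Br\'ezis and F. E. Browder, Nonlinear ergodic theorems, Bull. Amer. Math. Soc. 82 (1976), 959--961.

\bibitem{Br} R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975), 15--26.

\bibitem{BLW} M. N. B\`ui, H. Luo and X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

\bibitem{CE} Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221--239.

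\bibitem{CWQ} S.-S. Chang, L. Wang and L.-J. Qin, Split equality fixed point problem for quasi-pseudo-contractive mappings with applications, Fixed Point Theory Appl. 2015, Article 208.

\bibitem{CYWZ} S.-S. Chang, J.-C. Yao, C.-F. Wen and L.-C. Zhao, On the split equality fixed point problem of quasi-pseudo-contractive mappings without a priori knowledge of operator norms with applications, J. Optim. Theory Appl. 185 (2020), 343--360.

\bibitem{FY} J.-P. Fran\c{c}oise and Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, J. Funct. Anal. 146 (1997), 185--205.

\bibitem{GL} A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81--86.

\bibitem{Gr} G. Gripenberg, On the asymptotic behavior of nonlinear contraction semigroups, Math. Scand. 44 (1979), 385--397.

\bibitem{Hu} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.

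\bibitem{KP} N. H. Katz and N. Pavlovi\'c, Finite time blow-up for a dyadic model of the Euler equations, Trans. Amer. Math. Soc. 357 (2005), 695--708.

\bibitem{MK} L. B. Mohammed and A. K{\i}l{\i}\c{c}man, The problem of split equality fixed-point and its applications, arXiv:2403.19707.

\bibitem{MA} A. Moudafi and E. Al-Shemas, Simultaneous iterative methods for split equality problem, Trans. Math. Program. Appl. 1 (2013), 1--11.

\bibitem{Ok} H. Okochi, A note on asymptotic strong convergence of nonlinear contraction semigroups, Proc. Japan Acad. Ser. A 56 (1980), 83--84.

\end{thebibliography}
\end{document}
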